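# Optimality of Fully-Biased Information Providers by Factoring the Prior Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rational information consumer (RIC) who must guess a bit from the reports of $n$ conditionally independent biased information providers (BIPs), each a binary channel with a prescribed error rate. Kesavareddigari and Eryilmaz showed that the RIC's least error probability is concave in each provider's bias. They deduced that it is minimized when every provider is fully biased against the a-priori likely value, and they bounded the gain over unbiased providers.

We give short, self-contained proofs of all three results. The main step is to write the prior odds as a product of $n$ factors, one for each provider. Optimality then follows from one chain of inequalities, with no concavity argument and no comparison of extreme channels. Concavity itself takes three sentences. The gain follows, with sharper bounds, from one term of a binomial sum.

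## I. Introduction

We consider a consumer who receives $n$ unreliable reports of one binary event. Each provider's overall error rate is fixed, but its errors may be divided in any way between false alarms and misses. Kesavareddigari and Eryilmaz [1] proved that the best division is completely one-sided: no provider should ever miss the less likely event.

Their proof has two stages. The first establishes coordinate-wise concavity of the error by differentiating it and following the optimal decision regions through three parameter regimes. The second compares the $2^n$ systems of extreme channels, whose form depends on whether each error rate exceeds the smaller prior. Our proof of optimality needs neither stage.

The tools we use come from three areas: Aggregation of Experts, Differential Privacy, and Convexity and Information Theory.

In aggregation of experts, the closest argument is that of Kontorovich and Avital [2, Theorem 3 and Lemma 2]. They extract the smaller prior as a constant, and then apply the classical fact that the overlap $\sum_y\min\{p(y),q(y)\}$ is supermultiplicative on product distributions. For equal priors this already gives the lower bound of [1]. For unequal priors it loses the ratio of the priors on the optimal system, so it does not establish optimality. We keep the prior inside the product.

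In differential privacy, Kairouz, Oh and Viswanath [3, Theorems 2.1 and 3.5] express privacy as a pair of lower bounds on weighted testing errors. Under composition, the weights multiply and so do the bounds. Our product inequality is an elementary one-sided analogue with weights at most $1$. What we add is the choice of weights that makes it exact for the problem of [1].

From convexity and information theory we borrow two textbook devices. One is that a minimum of affine functions is concave [4, Section 3.2.3], which is the usual reason for concavity of a Bayes risk. The other is the largest-term estimate from the method of types [5, Chapter 11]. We claim no novelty for either.

Our contributions are the following.

- We prove the optimality of fully-biased BIPs directly, for all priors, by factoring the prior odds (cf. Theorem 2). We know of no earlier proof for unequal priors other than that of [1].
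- We recover the other two results of [1] at full strength. Concavity needs no derivatives or cases (cf. Theorem 1). The gain needs no product formula for the central binomial coefficient, and its upper bound improves by a factor of order $n$ (cf. Theorem 3).

Section II fixes the model, Section III states the results, and Section IV proves them. Section V works through two examples.

## II. System Model

**Source and Channels:** The source bit $X$ has priors $\rho_x=P(X=x)$, where $\rho_0\ge\rho_1>0$. (If $\rho_1=0$, the optimal error is always zero.) The *prior odds* are
$$\lambda:=\rho_1/\rho_0\in(0,1].$$
The reports $Y_1,\dots,Y_n\in\{0,1\}$ are independent given $X$. We write $p_i$ and $q_i$ for the laws of $Y_i$ given $X=0$ and $X=1$, respectively, and put
$$\alpha_i:=p_i(1),\qquad \beta_i:=q_i(0).$$
The priors and the $n$ channels together form a system $\mathcal S_n$.

**Decision Policy:** A policy is a map $\pi:\{0,1\}^n\to\{0,1\}$. We denote by $P_e(\mathcal S_n)$ the minimum of $P(\pi(Y_1,\dots,Y_n)\ne X)$ over all policies.

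**Channel Bias:** We use the terminology of [1].

**Definition 1** (Unbiased and S-channels). Channel $i$ is *unbiased* if $\alpha_i=\beta_i$. It is an *S-channel*, or fully biased against the likely value, if $\beta_i=0$.

**Channel Error Rate:** Report $i$ is wrong with probability
$$r_i:=\rho_0\alpha_i+\rho_1\beta_i. \tag{1}$$
As in [1], we assume $r_i\le\frac12$, which can be arranged by complementing $Y_i$. In particular $r_i/\rho_0\le1$, so the S-channel with $\alpha_i=r_i/\rho_0$ exists.

## III. Main Results

Theorems 1, 2 and 3 below contain, respectively, Theorem 1, Corollary 1 and Theorem 2 of [1].

### A. The Optimal Decision Rule

On receiving $\mathbf y$, the RIC does best to choose the value of $X$ with the larger joint probability. The smaller joint probability is then the contribution of $\mathbf y$ to the error, so
$$P_e(\mathcal S_n)=\sum_{\mathbf y\in\{0,1\}^n}\min\Big\{\rho_0\prod_{i}p_i(y_i),\ \rho_1\prod_{i}q_i(y_i)\Big\}. \tag{2}$$

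### B. Effect of Bias on the Optimal Error

**Theorem 1** (Coordinate-wise concavity). *Fix the priors, the error rates, an index $k$, and $\alpha_i$ for all $i\ne k$. Then $P_e(\mathcal S_n)$ is concave in $\alpha_k$ on the whole feasible interval $\big[(r_k-\rho_1)^+/\rho_0,\ r_k/\rho_0\big]$.*

Thus, if each $\alpha_k$ is restricted to a closed subinterval, some best system uses only endpoints. The next theorem identifies a best system when there is no restriction.

**Theorem 2** (S-channels are optimal). *Fix $r_1,\dots,r_n\in[0,\frac12]$ and put*
$$F:=\rho_0\prod_{i=1}^n\frac{r_i}{\rho_0}.$$
*Every system with these error rates satisfies*
$$P_e(\mathcal S_n)\ge\min\{F,\rho_1\}, \tag{3}$$
*and the system of $n$ S-channels attains equality. If $F\le\rho_1$, the policy $\pi(\mathbf y)=y_1y_2\cdots y_n$ is optimal for that system.*

### C. Gain of Full Bias over No Bias

**Theorem 3** (Exponential gain). *Let $\mathcal S_n^u$ consist of $n$ unbiased channels and $\mathcal S_n^f$ of $n$ S-channels, all with error rate $r\in(0,\frac12]$. Put*
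$$c:=\frac1r-1,\qquad m:=\Big\lfloor\frac n2\Big\rfloor,\qquad G_n:=(2\rho_0)^nc^m,\qquad R_n:=\frac{P_e(\mathcal S_n^u)}{P_e(\mathcal S_n^f)}.$$
*For every $n\ge1$,*
$$\frac{\lambda\,G_n}{n+1}\le R_n\le G_n. \tag{4}$$
*Consequently,*
$$-\ln\frac{4m}{\rho_1}\ \le\ \ln R_n-m\ln(4\rho_0^2c)\ \le\ \ln\frac{2(m+1)}{\rho_0}, \tag{5}$$
*where the left inequality is for $n\ge2$, and*
$$\lim_{n\to\infty}\frac1n\ln R_n=\frac12\ln(4\rho_0^2c). \tag{6}$$

Statements (5) and (6) are those of [1]. At $n=1$ the left side of (5) is undefined, but (4) still applies.

## IV. Bounds on the Error Probability

All three proofs start from (2). None relies on a result from the references.

### A. Concavity in each bias

*Proof of Theorem 1.* By (1), $\beta_k$ is affine in $\alpha_k$, and hence so are $p_k(y_k)$ and $q_k(y_k)$. No other factor in (2) depends on $\alpha_k$. Each summand is therefore a minimum of two affine functions, so it is concave, and so is the sum. ∎

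### B. Optimality of S-channels

*Proof of Theorem 2.* Put $t_i:=r_i/\rho_0\le1$. Suppose first, as in [1], that $F\le\rho_1$. This says that $\prod_it_i\le\lambda\le1$, so by continuity we can factor the prior odds as
$$\lambda=\lambda_1\lambda_2\cdots\lambda_n,\qquad t_i\le\lambda_i\le1.$$
No factor exceeds $1$, so each also satisfies $\lambda_i\ge\lambda$.

For nonnegative numbers, a minimum of products is at least the product of the minima. Hence (2) gives
$$
\begin{aligned}
\frac{P_e(\mathcal S_n)}{\rho_0}
&=\sum_{\mathbf y}\min\Big\{\prod_ip_i(y_i),\ \prod_i\lambda_iq_i(y_i)\Big\}\\
&\ge\prod_i\ \sum_{y\in\{0,1\}}\min\{p_i(y),\ \lambda_iq_i(y)\}\\
&=\prod_i\min\big\{1,\ \ \lambda_i,\ \ \alpha_i+\lambda_i\beta_i,\ \ 1-\alpha_i+\lambda_i(1-\beta_i)\big\}\\
&\ge\prod_it_i .
\end{aligned}\tag{7}
$$
The third line lists the four ways to choose one entry from each of the two minima. For the last line, the first two entries are at least $t_i$ by construction. By $\lambda_i\ge\lambda$ and (1), the other two are at least $r_i/\rho_0$ and $(1-r_i)/\rho_0$, and $1-r_i\ge r_i$. Thus $P_e(\mathcal S_n)\ge F$.

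This argument needs only $0\le t_i\le r_i/\rho_0$ and $\prod_it_i\le\lambda$. If $F>\rho_1$, lower $t_1$ until $\prod_it_i=\lambda$. Then (7) gives $P_e(\mathcal S_n)\ge\rho_1$, which completes the proof of (3).

For S-channels, $X=1$ forces every report to be $1$. Only $\mathbf y=(1,\dots,1)$ can then contribute to (2), and it contributes $\min\{F,\rho_1\}$. The policy $y_1\cdots y_n$ errs exactly when $X=0$ and every report is $1$, which has probability $F$. So this policy is optimal when $F\le\rho_1$. ∎

*Note:* The same chain gives uniqueness when $n\ge2$, $\rho_0>\rho_1$, $F<\rho_1$ and all $r_i\in(0,\frac12)$. We may then take $\lambda_i=t_i+\theta(1-t_i)$ for a common $\theta\in(0,1)$, so that $t_i<\lambda_i<1$ and $\lambda_i>\lambda$. The third entry in (7) equals $t_i+(\lambda_i-\lambda)\beta_i$, and the other three exceed $t_i$. Equality in (3) therefore forces every $\beta_i$ to be $0$.

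### C. Size of the gain

*Proof of Theorem 3.* Grouping the terms of (2) by the number $k$ of ones gives
$$P_e(\mathcal S_n^u)=r^n\sum_{k=0}^n\binom nk\min\{\rho_0c^{\,n-k},\ \rho_1c^{\,k}\}.$$
Since $c\ge1$ and $\min\{k,n-k\}\le m$, every minimum is at most $\rho_0c^m$. The one at $k=m$ equals $\rho_1c^m$. Its coefficient $\binom nm$ is the largest of $n+1$ numbers with sum $2^n$, so it is at least $2^n/(n+1)$. As $\rho_0(2r)^nc^m=G_nF$, we obtain
$$\frac{\lambda\,G_nF}{n+1}\le P_e(\mathcal S_n^u)\le G_nF. \tag{8}$$
Always guessing $0$ also gives $P_e(\mathcal S_n^u)\le\rho_1\le G_n\rho_1$. Since $P_e(\mathcal S_n^f)=\min\{F,\rho_1\}$, this proves (4).

Finally, $G_n=(4\rho_0^2c)^m(2\rho_0)^{n-2m}$, and the last factor lies in $[1,2]$. With (4), this gives (6). It also gives (5), because $2\le2(m+1)/\rho_0$, $\lambda\ge\rho_1$, and $n+1\le2m+2\le4m$ when $m\ge1$. ∎

*Note:* In [1], the denominator of the gain is evaluated as $F$, the error of the policy $y_1\cdots y_n$. This is the optimal error only when $F\le\rho_1$. By (4) and (8), the bounds hold with either denominator.

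## V. Numerical Examples

The first example shows why the prior odds are factored. Take $n=2$, $(\rho_0,\rho_1)=(0.8,0.2)$ and $r_1=r_2=0.3$. Then $\lambda=\frac14$, $t_i=\frac38$, and the S-channel system has error $F=0.1125$. On this system, three ways of handling the prior give the following lower bounds.

| Treatment of the prior | Lower bound |
|---|---|
| Extract $\rho_1$ as a constant, as in [2] | $0.2\,(3/8)^2\approx0.028$ |
| Give each channel the full odds $\frac14$ | $0.8\,(1/4)^2=0.05$ |
| Factor the odds as $\frac12\cdot\frac12$ | $0.8\,(3/8)^2=0.1125$ |

The second example uses the parameters simulated in [1], namely $n=5$, $(\rho_0,\rho_1)=(0.6,0.4)$ and $r=0.3$. Here $P_e(\mathcal S_5^f)=0.01875$ and $P_e(\mathcal S_5^u)=0.16308$, so $R_5\approx8.70$. The bounds (4) place $R_5$ in $[1.50,\,13.55]$, whereas (5) gives $[0.56,\,112.90]$.

## VI. Conclusions

We reproved the three results of [1] from the formula for the Bayes error. The hypothesis $F\le\rho_1$ of the optimality result is exactly the condition that the prior odds can be factored with the $i$-th factor in $[r_i/\rho_0,1]$. After this factorization, the lower bound for $n$ providers reduces to checking four policies for a single provider: always guess $1$, always guess $0$, follow the report, or contradict it.
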